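# Inference for biased models: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhu and Gai (2014) correct the bias of a post-selection linear model by smoothing on an estimated quasi-instrumental variable. Their main theorem states that the resulting estimate is root-$n$ normal. As printed, the theorem is false: its covariance matrix can have the wrong size, and two bias terms are missing. We prove a corrected theorem that displays both terms, and we recover the intended limit when they are negligible. The proof uses one counting lemma, a reflection and Hoeffding's inequality. It needs no trimming, no sample splitting and no asymptotic theory of partially linear models. Three Gaussian counterexamples show why the statement has to change.

*Keywords.* Bias correction, quasi-instrumental variable, partially linear model, generated regressor.

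*Running head.* A short proof for biased models.

## 1 Introduction

Suppose that variable selection splits the predictors of a linear model into a kept vector $Z\in\mathbb R^q$ and a removed vector $U\in\mathbb R^{p-q}$, so that
$$Y=\theta^\tau Z+\eta,\qquad \eta=\gamma^\tau U+\varepsilon. \tag{1.1}$$
Regressing $Y$ on $Z$ alone is generally biased. Lin, Zhu and Gai (2014), hereafter LZG, construct an $r$-dimensional variable $V$ that turns (1.1) into an unbiased partially linear model. They estimate $V$ and then estimate $\theta$ by kernel smoothing. In notation recalled below, their Theorem 3.1 asserts that
$$\sqrt n(\hat\theta-\theta)\stackrel{D}{\longrightarrow}N\big(0,\sigma_V^2(Q_{12}^\tau Q_{12})^{-1}\big). \tag{1.2}$$

For known $V$, the estimate is that of Robinson (1988) and Speckman (1988). Estimated regressors can change a limiting variance; see Li and Wooldridge (2002) and Hahn and Ridder (2013). They are usually handled by a uniform linear representation and stochastic equicontinuity, as in Song (2013). The first version of LZG (Lin, Zhu and Gai 2010) treats the estimated projection as non-random, and its Corollary 3.3 rests on Theorem 2.1.2 of Härdle, Liang and Gao (2000). The proof of (1.2) itself is in a separate supplement. We have seen neither that supplement nor the journal text, so our comments concern the arXiv version.

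This paper gives a short direct argument. Three points describe its scope.

- First, (1.2) cannot be proved as printed. Its covariance is $r\times r$, whereas $\theta$ has $q$ components. Section 4 gives three further failures, all with $q=r$. We prove instead that
$$\sqrt n(\hat\theta-\theta-\delta_1-\delta_2)\stackrel{D}{\longrightarrow}N(0,\sigma_V^2S^{-1}),\qquad S=I_q-Q_{11}Q_{11}^\tau,$$
where $\delta_1$ and $\delta_2$ are explicit. This holds for every $r$, with estimated $V$ and with $p$ allowed to exceed $n$. Corollary 3.2 gives conditions under which $\delta_1$ and $\delta_2$ can be dropped.

- Second, we use regularity conditions that LZG do not state: C5–C7 below, and a condition that makes their estimated eigenspace consistent. All of them hold for a fixed Gaussian model with the Gaussian kernel. Some additions are unavoidable, but we do not claim that ours are the weakest possible.

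- Third, the simplification comes from the fact that both regression functions are linear under LZG's hypotheses. The error in $\hat V$ is then an exact change of parameter, and the remainders are weighted sums of conditionally centred terms. No uniform rate for a kernel estimate, Taylor expansion of the kernel or chaining argument is required.

The individual devices are classical. The matrix decomposition follows Speckman (1988). The column bound in Lemma A1 is a form of the condition of Stone (1977), proved by covering as in Devroye and Wagner (1980) and Spiegelman and Sacks (1980). The proof of sphericity adapts Eaton (1986). Rounding an estimate to a grid is Le Cam's device (van der Vaart 1998, Section 5.7), and symmetrization by an independent copy is standard.

Section 2 describes the re-modeling. Section 3 defines the estimate and states the results, and Section 4 gives the counterexamples. The lemmas and the theorem are proved in the Supplement that follows.

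## 2 Identifiability and remodeling

### 2.1 Re-modeling

We observe $n$ independent copies of $(X,Y)$. Here $X=(Z^\tau,U^\tau)^\tau$ is centred, $Cov(Z)=I_q$, $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)=\sigma^2$. Let $U^*$ consist of $d\ge1$ components of $U$ such that $(Z,U^*)$ has a nonsingular covariance matrix. The law of $(Z,U^*,\varepsilon)$ is fixed, while $p$, $\gamma$ and the other predictors may vary with $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $c,C$ for positive constants.

Following LZG, put
$$\tilde U=(\Sigma_{U^*,U^*}-\Sigma_{U^*,Z}\Sigma_{Z,U^*})^{-1/2}(U^*-\Sigma_{U^*,Z}Z),\qquad \tilde Z=(Z^\tau,\tilde U^\tau)^\tau .$$
Then $Cov(\tilde Z)=I_{q+d}$, and $Z=J\tilde Z$ with $J=(I_q,0)$.

Let $G=Cov(U,\tilde Z)$ have rank $r$. Let the columns of $Q_1$ be orthonormal eigenvectors for the positive eigenvalues of $\Omega=G^\tau G/(p-q)$, and let $\lambda$ be the smallest of these eigenvalues. Denote the first $q$ rows of $Q_1$ by $Q_{11}$ and the last $d$ rows by $Q_{12}$. Set
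$$V=Q_1^\tau\tilde Z,\qquad P=Q_1Q_1^\tau,\qquad g(V)=E(\eta|V),\qquad \xi=\eta-g(V).$$

Two hypotheses of LZG are in force throughout. The first is that 1 is not an eigenvalue of $Q_{11}^\tau Q_{11}$. The second is the linearity condition
$$E(U|A^\tau\tilde Z)=GA(A^\tau A)^{-1}A^\tau\tilde Z. \tag{2.1}$$
LZG introduce (2.1) as a slight weakening of ellipticity of $X$, for a given but unspecified matrix. We read it as holding for every $A$ of full column rank, as it does under ellipticity.

**Lemma 2.1**

1. *We have $r=d$, the matrix $Q_{12}$ is invertible, and $V$ is an invertible linear function of $U^*$. The projection $P$ does not depend on $n$.*
2. *With $b=Q_1^\tau G^\tau\gamma$ and $e=\gamma^\tau(U-G\tilde Z)$,*
$$Y=\theta^\tau Z+b^\tau V+\xi,\qquad \xi=\varepsilon+e,\qquad E(e|\tilde Z)=0. \tag{2.2}$$
3. *The law of $\tilde Z$ is invariant under orthogonal maps. Moreover $E(Z|V)=Q_{11}V$, and $S:=Cov\{Z-E(Z|V)\}=I_q-Q_{11}Q_{11}^\tau$ is positive definite.*

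Thus LZG's identifiability condition $S>0$ is automatic. As in LZG, the corrected model is assumed homoscedastic, meaning that $E(\xi^2|Z,V)=\sigma_V^2$. If this constant varies with $n$, we assume that it converges and use the same symbol for the limit.

### 2.2 Estimating the quasi-instrumental variable

Using sample covariances in $\tilde U$ turns $\tilde Z$ into $\check Z=\hat H\tilde Z$. Let $\hat Q_1$ contain $r$ leading orthonormal eigenvectors of
$$\hat\Omega=\frac1{(p-q)n(n-1)}\sum_{i\ne k}\check Z_iU_i^\tau U_k\check Z_k^\tau .$$
LZG's estimate of $V$ is
$$\hat V=\hat B\tilde Z,\qquad \hat B=\hat Q_1^\tau\hat H. \tag{2.3}$$
We have made two conventions here. Their sum over $i<k$ is symmetrized, so that it has an orthogonal eigendecomposition. The number of eigenvectors kept is the true rank, which is the known number $d$ by Lemma 2.1.

Their moment condition is
$$E(U^{(k)}\tilde Z^{(j)})^2\le C\quad\text{for all }j,k. \tag{2.4}$$

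**Lemma 2.2** *Under (2.4), $E|\tilde Z|^4<\infty$ and $|b|\le C\|\gamma\|_{\ell_1}$. If also $\sqrt n\lambda\to\infty$, then (2.3) satisfies $\hat B^\tau\hat B=P+O_p\{1/(\sqrt n\lambda)\}$.*

## 3 Estimation and asymptotic normality

### 3.1 Estimation

Let $\hat V=\hat B\tilde Z$, where $\hat B$ is any $r\times(q+d)$ matrix determined by $X_1,\dots,X_n$. For a kernel $K$ and a bandwidth $h$, put
$$L(u)=\prod_{j=1}^rK(u^{(j)}),\qquad u_{ik}=\frac{\hat V_k-\hat V_i}{h},\qquad W_{ik}=\frac{L(u_{ik})}{\sum_{l=1}^nL(u_{il})}. \tag{3.1}$$
With $\hat Z_i=Z_i-\sum_kW_{ik}Z_k$ and $\hat Y_i=Y_i-\sum_kW_{ik}Y_k$, the estimate is
$$\hat\theta=\hat S^{-1}\frac1n\sum_i\hat Z_i\hat Y_i,\qquad \hat S=\frac1n\sum_i\hat Z_i\hat Z_i^\tau .$$

It has two sources of bias. The first is the replacement of $V$ by $\hat V$. Define $\delta_1$ and $\hat b$ by
$$Q_1b=J^\tau\delta_1+\hat B^\tau\hat b,\qquad\text{that is,}\qquad b^\tau V=\delta_1^\tau Z+\hat b^\tau\hat V. \tag{3.2}$$
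The second is that the smoother does not reproduce linear functions. With $D_i=\hat V_i-\sum_kW_{ik}\hat V_k$, define
$$\delta_2=\hat S^{-1}\Gamma\Big(\frac1n\sum_iD_iD_i^\tau\Big)\hat b,\qquad \Gamma=J\hat B^\tau(\hat B\hat B^\tau)^{-1}. \tag{3.3}$$

### 3.2 Asymptotic normality

LZG's conditions are as follows.

- *C1.* $g$ and $\xi$ are twice continuously differentiable in $v$.
- *C2.* $\int K=1$, $\int u^jK(u)du=0$ for $1\le j<m$, and $0<\int u^mK(u)du<\infty$.
- *C3.* $h$ has the optimal order $n^{-1/(2m+r)}$. (We read their $O(\cdot)$ as an exact order.)
- *C4.* The bound (2.4) holds.

We add two conditions for the theorem, and a third that is used only to sharpen the bound on $\delta_2$.

- *C5.* $K$ is Lipschitz, $K(0)\ne0$ and $|K(u)|\le C(1+|u|)^{-6}$. For some constant $\kappa$, with probability tending to one, the weights exist and $\max_i\sum_k|W_{ik}|\le\kappa$.
- *C6.* $|b|$ and $E|e|^s$ are bounded in $n$, for some $s>4$.
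- *C7.* $K$ is even, and $V$ has a positive differentiable density $f$ with $|\nabla\log f(v)|\le C(1+|v|^2)$.

**Theorem 3.1** *Assume C3–C6, and let $\hat B^\tau\hat B\to P$ in probability. Then*
$$\sqrt n(\hat\theta-\theta-\delta_1-\delta_2)=S^{-1}\frac1{\sqrt n}\sum_{i=1}^n(Z_i-Q_{11}V_i)\xi_i+o_p(1)\stackrel{D}{\longrightarrow}N(0,\sigma_V^2S^{-1}), \tag{3.4}$$
*where $\delta_1=O_p(|b|\,|\hat B^\tau\hat B-P|)$ and $\delta_2=O_p(|b|h^2)$. If C7 also holds, then*
$$\delta_2=O_p\{|b|(h^4+h^2\nu\log^2n)\},\qquad \nu=(nh^r)^{-4/(r+4)}. \tag{3.5}$$

Together with Lemma 2.2, this gives the corrected form of (1.2).

**Corollary 3.2** *Assume C3–C6, and let $\hat V$ be LZG's estimate (2.3). Suppose that*

*(a) $\sqrt n\lambda\to\infty$ and $|b|/\lambda\to0$;*

*(b) either $\sqrt n|b|h^2\to0$, or C7 holds and $\sqrt n|b|(h^4+h^2\nu\log^2n)\to0$.*

*Then $\sqrt n(\hat\theta-\theta)\stackrel{D}{\longrightarrow}N(0,\sigma_V^2S^{-1})$. If instead $\hat V=V$ or $\hat V=\hat\Sigma_{U^*,U^*}^{-1/2}U^*$, condition (a) is not needed.*

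For the last two choices, Lemma 2.1(1) gives $\delta_1=0$ and $\hat B^\tau\hat B\to P$.

**Remark 3.1.**

(1) The covariance $\sigma_V^2S^{-1}$ is the one in the earlier versions of LZG (Lin, Zhu and Gai 2010, 2011). Since $Q_{12}^\tau Q_{12}=I_r-Q_{11}^\tau Q_{11}$, we have $S=Q_{12}^\tau Q_{12}$ exactly when $q=r$ and $Q_{11}Q_{11}^\tau=Q_{11}^\tau Q_{11}$. Independent standard normal predictors with $q=2$ and $d=1$ already violate this.

(2) Let $m=2$ and assume C7. Then $\nu\asymp h^{16/(r+4)}$, so (b) always holds for $r\le3$. It holds for $r=4$ when $|b|\log^2n\to0$. LZG's motivating regime is $\|\gamma\|_{\ell_1}=O(n^{-c})$. In that regime, with $\lambda$ bounded below, their estimate therefore has the intended limit for $r\le4$. Example 2 shows that this can fail at $r=5$. For fixed $\gamma$ and $r\le3$, smoothing on the standardized $U^*$ gives the intended limit.

(3) If $K\ge0$ and $K(0)>0$, the weight condition in C5 holds with $\kappa=1$. So C5 is automatic for the Gaussian, Epanechnikov and triangular kernels. For signed kernels it is a real restriction, and Example 3 shows that it cannot simply be omitted.

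(4) Under LZG's ellipticity assumption, the bound on $e$ in C6 follows from C4 and homoscedasticity. Indeed, $E(e^2|\tilde Z)=\sigma_e^2:=\sigma_V^2-\sigma^2$. If $\sigma_e>0$, the pair $(x,y)=(Z^{(1)},e/\sigma_e)$ is rotation invariant, and polar coordinates give $Ey^6=5Ex^4y^2=5Ex^4<\infty$.

## 4 Counterexamples

Each example has Gaussian predictors and an independent $N(0,1)$ error, and satisfies LZG's hypotheses. In each, $S=Q_{12}^\tau Q_{12}$, so the covariance formula is not the cause of the failure. Examples 2 and 3 also apply when $V$ is known.

**Example 1** (the term $\delta_1$). Let $Z,U^{(1)},T$ be independent $N(0,1)$ variables. Put $U^{(2)}=U^{(1)}+T$, $U^*=U^{(1)}$ and $Y=\theta Z+U^{(1)}+\varepsilon$. Use the Gaussian kernel with $h=n^{-1/5}$. Then $Q_1=(0,1)^\tau$, and (1.2) predicts the limit $N(0,1)$.

Let $w_j=n^{-1}\sum_iU_i^{(j)}\check Z_i$ and $w=(w_1+w_2)/2$. Since $w_2-w_1=n^{-1}\sum_iT_i\check Z_i=O_p(n^{-1/2})$,
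$$\hat\Omega=\tfrac12(w_1w_1^\tau+w_2w_2^\tau)+O_p(n^{-1})=ww^\tau+O_p(n^{-1}).$$
Hence $\hat Q_1=\pm w/|w|+O_p(n^{-1})$. The definition of $\check Z$ gives $w_1^\tau\check Z=U^{(1)}$, up to coefficients of order $O_p(n^{-1})$. So $\hat V$ is proportional to
$$U^{(1)}+\Big\{\frac1{2n}\sum_iT_iZ_i+O_p(n^{-1})\Big\}Z .$$
By (3.2), the term in braces is $-\delta_1$. By (3.5), $\sqrt n\delta_2\to0$ in probability. Therefore
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_iZ_i(\varepsilon_i-T_i/2)+o_p(1)\stackrel{D}{\longrightarrow}N(0,5/4).$$

**Example 2** (the term $\delta_2$). Let $Z,\tilde U$ be independent $N(0,I_5)$ vectors, and put $U=U^*=(Z+\tilde U)/\sqrt2$. We may take $V=U$, so that $b=\gamma$ and $S=I_5/2$. Use the Gaussian kernel with $h=n^{-1/9}$. Orthogonal maps of $\hat V$ do not change $\hat\theta$, so by Lemma 2.2 we may assume $\hat B=Q_1^\tau+O_p(n^{-1/2})$.

Put $\psi(u)=(1,u)L(u)$, and first form the $u_{ik}$ from $V$. Given $V_i$, the sum $(nh^5)^{-1}\sum_k\psi(u_{ik})$ has mean $(f(V_i),h\nabla f(V_i))+O(h^2)$ and variance $O(h^4)$. Passing to $\hat V$ moves all the $u_{ik}$ by $O_p(h^{-1}\sqrt{\log n/n})=o_p(h)$. This moves the sum by $o_p(h)$, because $|\nabla\psi(u)|\le C\exp(-|u|)$. Thus
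$$h^{-2}D_i=-\nabla\log f(V_i)+o_p(1)=V_i+o_p(1),$$
with the same probability bound for each $i$.

Discarding the $o_p(n)$ indices at which this error is not small, we get $n^{-1}\sum_iD_iD_i^\tau\ge h^4I_5/2$ with probability tending to one. Also $\hat S^{-1}\Gamma\to\sqrt2I_5$ and $\hat b=b+o_p(|b|)$. So $\sqrt n|\delta_2|\ge|\gamma|n^{1/18}/2$ with probability tending to one, while $\sqrt n\delta_1=O_p(1)$. The estimate is not root-$n$ consistent for fixed $\gamma\ne0$, or even for $|\gamma|=n^{-1/20}$.

**Example 3** (signed kernels). Let $Z$ and $U=V$ be independent $N(0,1)$ variables, and let $m$ be even. Take an even Lipschitz kernel supported on $[-3,3]$, with $K(0)=1$ and $K=-1$ on $[1,2]$. Its values on $2<|u|<3$ can be chosen to satisfy C2.

Define $x_n>0$ by $nhf(x_n)=1$. Since $hx_n\to0$, the points $(V_i-x_n)/h$ converge locally to a unit-rate Poisson process. Almost surely, that process has a point with exactly one neighbour within distance 4, that neighbour being at a distance in $(1,2)$. So, with probability tending to one, some denominator in (3.1) equals $1-1=0$, and $\hat\theta$ is undefined. The same holds for (2.3), which up to a common sign moves the points by $o_p(h)$.

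## Supplement: proofs

For sequences $x,y$ of $n$ vectors, write
$$\|x\|_t=\Big(\frac1n\sum_i|x_i|^t\Big)^{1/t},\qquad \langle x,y\rangle=\frac1n\sum_ix_iy_i^\tau,\qquad (Wx)_i=\sum_kW_{ik}x_k .$$
Put $M=I_n-W$, and note that $\langle x,My\rangle=\langle M^\tau x,y\rangle$.

**Proof of Lemma 2.1.** (1) The matrix $Q_{12}^\tau Q_{12}=I_r-Q_{11}^\tau Q_{11}$ is invertible, so $r\le d$. Also $U^*=G^*\tilde Z$, where $G^*$ consists of $d$ linearly independent rows of $G$. Hence $r=d$, and $G^*$, $G$ and $Q_1^\tau$ have the same row space.

(2) Taking $A=I$ in (2.1) gives $E(U|\tilde Z)=G\tilde Z=GQ_1V$.

(3) Let $a^\tau\ne0$ be a row of $G^*$. For $t\ne0$, put $a_t=a-(a^\tau t)t/|t|^2$. Taking $A=t$ in (2.1) gives $E(a_t^\tau\tilde Z|t^\tau\tilde Z)=0$. So the characteristic function $\varphi$ of $\tilde Z$ satisfies $a_t^\tau\nabla\varphi(t)=0$.

On a sphere centred at 0 with poles on the line $\mathbb Ra$, the vector $a_t$ is tangent to the meridian through $t$ and vanishes only at the poles. Thus $\varphi$ is constant on each meridian, and hence on the sphere. This proves the invariance.

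The reflection $2P-I$ now gives $E\{(I-P)\tilde Z|V\}=0$. Hence $E(Z|V)=Q_{11}V$ and $S=J(I-P)J^\tau=I_q-Q_{11}Q_{11}^\tau$. This matrix is nonsingular by the eigenvalue hypothesis. $\square$

**Proof of Lemma 2.2.** By sphericity, $E\{(a^\tau\tilde Z)^2|\tilde Z|^2\}=|a|^2E|\tilde Z|^4/(q+d)$, and the left side is finite by (2.4). Consequently $\hat H=I+O_p(n^{-1/2})$. The entries of $G$ are bounded by (2.4), which gives the bound on $b$ and shows that $\lambda\le C$.

The matrices $F_i=U_i\tilde Z_i^\tau/\sqrt{p-q}$ satisfy $E|F_i|^2\le C$. Their mean therefore satisfies $|\bar F-EF_1|=O_p(n^{-1/2})$, and
$$\hat\Omega=\hat H\{\bar F^\tau\bar F+O_p(n^{-1})\}\hat H^\tau=\Omega+O_p(n^{-1/2}).$$
Write $\hat\Omega\hat Q_1=\hat Q_1\hat\Lambda$. By Weyl's inequality, $\hat\Lambda\ge\lambda I_r/2$ with probability tending to one. Since $(I-P)\Omega=0$,
$$|\hat Q_1\hat Q_1^\tau-P|=\sqrt2\,|(I-P)\hat Q_1|=\sqrt2\,|(I-P)(\hat\Omega-\Omega)\hat Q_1\hat\Lambda^{-1}|=O_p\{1/(\sqrt n\lambda)\}.$$
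Multiplying by $\hat H^\tau$ and $\hat H$ completes the proof. $\square$

The next lemma is deterministic. It contains all that we need about the smoother.

**Lemma A1** *Let $K$ be as in C5 and let $h\le1\le nh^r$. Form $u_{ik}$ and $W$ as in (3.1) from arbitrary points $v_1,\dots,v_n\in\mathbb R^r$, and suppose that $\max_i\sum_k|W_{ik}|\le\kappa$. Then, with $C=C(K,r,\kappa)$,*
$$\max_k\sum_i|W_{ik}|(1+|u_{ik}|)^4\le C,\qquad \frac1n\sum_{i,k}W_{ik}^2(1+|u_{ik}|)^4\le C\nu(1+\|v\|_4^4). \tag{A.1}$$
*Moreover $\|Mx\|_t+\|M^\tau x\|_t\le C\|x\|_t$ for $t=2,4$, and $\|Mv\|_4\le Ch$.*

*Proof.* Choose $\rho>0$ such that $|K|\ge c$ on $[-\rho,\rho]$. Partition $\mathbb R^r$ into cubes of side $\rho h$, and let $n_i$ be the number of points in the cube of $v_i$. Then $|\sum_lL(u_{il})|\ge\kappa^{-1}\sum_l|L(u_{il})|\ge c^rn_i/\kappa$, so
$$|W_{ik}|(1+|u_{ik}|)^4\le\frac C{n_i}\prod_{j=1}^r(1+|u_{ik}^{(j)}|)^{-2}.$$
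Sum over $i$, one cube at a time. In each occupied cube the factors $1/n_i$ add to one. The total is at most $C\sum_{z\in\mathbb Z^r}\prod_j(1+|z_j|)^{-2}$, which proves the first bound.

The same display bounds the double sum in (A.1) by $C\sum_i1/n_i$, and $\sum_i1/n_i$ is the number of occupied cubes. For $t\ge h$, at most $C(t/h)^r$ cubes meet the ball of radius $t$, and at most $n\|v\|_4^4t^{-4}$ points lie outside it. Taking $t=(nh^r)^{1/(r+4)}$ gives the second bound.

The absolute row and column sums of $W$ are bounded, so Jensen's inequality gives the operator bounds. It also gives $|(Mv)_i|^4\le\kappa^3h^4\sum_k|W_{ik}||u_{ik}|^4$. Summing over $i$ finishes the proof. $\square$

We use the following inequality of Hoeffding (1963). If $\zeta_k$ are independent centred real variables with $|\zeta_k|\le c_k$, then $|\sum\zeta_k|>t(\sum c_k^2)^{1/2}$ has probability at most $2\exp(-t^2/2)$. Take $t=\log n$ and apply a union bound. With probability tending to one,
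$$\Big|\sum_k\zeta_k\Big|^2\le C\log^2n\sum_kc_k^2 \tag{A.2}$$
then holds simultaneously for any $n^{O(1)}$ prescribed sums of vectors of fixed dimension. The hypotheses need only hold conditionally, and each sum may have its own conditioning.

**Proof of Theorem 3.1.** For an $r\times(q+d)$ matrix $B$ of rank $r$, let $P_B$ be the projection onto its row space. Put
$$v_i=B\tilde Z_i,\qquad R_i=J(I-P_B)\tilde Z_i,\qquad \Gamma=JB^\tau(BB^\tau)^{-1}.$$
Form $W$ from $v$, taking $W=I_n$ if a denominator vanishes, and put $D=Mv$. Then $Z_i=R_i+\Gamma v_i$, so $MZ=MR+\Gamma D$. We claim that, at $B=\hat B$,
$$\begin{gathered}\|D\|_2=O_p(h),\qquad \|MZ-R\|_2=o_p(1),\qquad \langle MR,D\rangle=o_p(n^{-1/2}),\\ \langle MZ,M\xi\rangle-\langle R,\xi\rangle=o_p(n^{-1/2}).\end{gathered} \tag{A.3}$$

*Step 1: (A.3) implies (3.4) and the first two bounds.* The matrix $J^\tau J+\hat B^\tau\hat B$ converges to $J^\tau J+P$, which is invertible because $Q_{12}$ is. So (3.2) has a unique solution with probability tending to one, and $\hat b=O_p(|b|)$. By Weyl's inequality, $P_{\hat B}-P=O_p(|\hat B^\tau\hat B-P|)$. Multiplying (3.2) by $J(I-P_{\hat B})$ gives
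$$J(I-P_{\hat B})J^\tau\delta_1=J(P-P_{\hat B})Q_1b.$$
The matrix on the left tends to $S$, which proves the bound on $\delta_1$.

By (2.2) and (3.2), $MY=(\theta+\delta_1)^\tau MZ+\hat b^\tau D+M\xi$. This gives the exact identity
$$\hat S(\hat\theta-\theta-\delta_1-\delta_2)=\langle MZ,M\xi\rangle+\langle MR,D\rangle\hat b .$$
By (A.3) and the law of large numbers, $\hat S=\langle R,R\rangle+o_p(1)\to S$. Hence
$$\delta_2=O_p(|b|\,\|D\|_2^2)=O_p(|b|h^2). \tag{A.4}$$
Again by (A.3), the right side of the identity is $J(I-P_{\hat B})\langle\tilde Z,\xi\rangle+o_p(n^{-1/2})$.

The vectors $\tilde Z_i\xi_i$ are independent and centred, with covariance $\sigma_V^2I$. Their squared norms are uniformly integrable: $|\tilde Z|^2\varepsilon^2$ has a fixed integrable law, and $|\tilde Z|e$ is bounded in $L^{4s/(4+s)}$, where $4s/(4+s)>2$. Lindeberg's theorem gives $\sqrt n\langle\tilde Z,\xi\rangle\stackrel{D}{\to}N(0,\sigma_V^2I)$, and (3.4) follows.

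*Step 2: rounding.* Round the entries of $\hat B$ to multiples of $n^{-6}$. Since $\max_i|\tilde Z_i|=O_p(n^{1/4})$ and $1/h=O(n)$, all the $L(u_{ik})$ move by $O_p(n^{-4})$. The denominators are at least $|L(0)|/\kappa$ in absolute value, so all the $W_{ik}$ move by $O_p(n^{-3})$. The quantities in (A.3) therefore move by $O_p(n^{-2})$, and C5 persists with $\kappa+1$.

To estimate these quantities, we may thus assume that $\hat B$ lies in the non-random set $\mathcal B$ of grid matrices with singular values in $[1/2,2]$. This set has $n^{O(1)}$ elements. We apply (A.2) to every fixed $B\in\mathcal B$, so that the resulting inequalities hold at $\hat B$. Lemma A1 is applied only at $\hat B$.

*Step 3: reflection.* Fix $B\in\mathcal B$. The reflection $2P_B-I$ preserves the law of $\tilde Z_k$. It fixes $v_k$ and $|\tilde Z_k|$, and it changes the sign of $R_k$. Condition on all the pairs $(v_k,|\tilde Z_k|)$. Then $W$ and $D$ are fixed, while the $R_k$ are independent and centred, with $|R_k|\le|\tilde Z_k|$.

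Apply (A.2) to each $(WR)_i$, to each $(W^\tau R)_i$, and to $\langle R,M^\tau D\rangle$. With $w_k=\sum_i(W_{ik}^2+W_{ki}^2)$, the Cauchy–Schwarz inequality gives
$$\|WR\|_2^2+\|W^\tau R\|_2^2\le C\log^2n\,\|w\|_2\|\tilde Z\|_4^2,$$
$$\sqrt n\,|\langle MR,D\rangle|\le C\log n\,\|M^\tau D\|_4\|\tilde Z\|_4 .$$
At $\hat B$, Lemma A1 gives $\|D\|_4\le Ch$, $\max_kw_k\le C$ and $\|w\|_1=O_p(\nu)$. The two right sides are therefore $O_p(\nu^{1/2}\log^2n)$ and $O_p(h\log n)$. By C3, both are $O_p(n^{-c})$. Since $MZ-R=\Gamma D-WR$, the first three claims in (A.3) follow.

*Step 4: the errors.* The last quantity in (A.3) is $\langle a,\xi\rangle$, where
$$a=M^\tau MZ-R=M^\tau(\Gamma D-WR)-W^\tau R.$$
At $\hat B$, the first expression gives $\|a\|_4=O_p(1)$, and the second gives $\|a\|_2=O_p(n^{-c})$. Put $t=2s/(s-2)$, so that $2<t<4$. Hölder's inequality then gives $\|a\|_t=O_p(n^{-c})$, with a smaller $c$.

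Since $\hat B$ may depend on the $e_i$, we symmetrize them. Given the data, draw $e_1',\dots,e_n'$ independently, with $e_i'$ following the conditional law of $e$ given $\tilde Z=\tilde Z_i$. Write $\xi=(\varepsilon+e')+(e-e')$.

The predictors $X_1,\dots,X_n$ determine $a$ at $\hat B$. Given them, the $\varepsilon_i+e_i'$ are independent and centred, with variance $\sigma_V^2$. By Chebyshev's inequality,
$$\sqrt n\langle a,\varepsilon+e'\rangle=O_p(\|a\|_2)=o_p(1).$$

The pairs $(\tilde Z_i,|e_i-e_i'|)$, $i\le n$, determine $a$ for each fixed $B$. Given them, the $e_i-e_i'$ are independent and symmetric. By (A.2) and Hölder's inequality, we have at $\hat B$
$$\sqrt n\,|\langle a,e-e'\rangle|\le C\log n\,\|a\|_t\|e-e'\|_s=o_p(1).$$
This proves (A.3), and hence (3.4).

*Step 5: the sharper bound under C7.* Fix $B\in\mathcal B$ and $i$. By sphericity, $v_k$ has the law of $(BB^\tau)^{1/2}V$. Its density $f_B$ therefore satisfies the bound in C7, uniformly over $\mathcal B$.

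Condition on $v_i$ and on the unordered pairs $\{v_k,2v_i-v_k\}$, $k\ne i$. Since $K$ is even, row $i$ of $W$ is fixed. The $u_{ik}$ are independent and fixed up to sign, with means $\alpha_{ik}u_{ik}$, where
$$\alpha_{ik}=\tanh\Big\{\frac12\log\frac{f_B(v_k)}{f_B(2v_i-v_k)}\Big\},\qquad |\alpha_{ik}|\le Ch|u_{ik}|(1+|v_k|^2).$$
The bound follows from C7 when $h|u_{ik}|\le1$, and from $|\alpha_{ik}|\le1$ otherwise.

Centre the terms of $D_i=-h\sum_kW_{ik}u_{ik}$. Apply (A.2) to the centred sum and the Cauchy–Schwarz inequality to the sum of the means. At $\hat B$, simultaneously for all $i$,
$$|D_i|^2\le Ch^4\sum_k|W_{ik}||u_{ik}|^4(1+|v_k|^2)^2+Ch^2\log^2n\sum_kW_{ik}^2|u_{ik}|^2 .$$
Averaging over $i$ and using (A.1) gives $\|D\|_2^2=O_p(h^4+h^2\nu\log^2n)$. With (A.4), this proves (3.5). $\square$
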